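# A SHORT PROOF OF THE QUADRATIC EXTENSION BOUND FOR STRICTLY MODULAR COGRAPHIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Bhardwaj. Let $A\in\mathbb Z^{m\times n}$ be strictly $\Delta$-modular of rank $n$, with a cographic row matroid, and let $b$ be an integer vector in its column space. Then the integer hull of $\{x:Ax\le b\}$ has an extended formulation of size $O(\Delta n^2)$, constructible in time polynomial in $\Delta$ and the input length. We describe the formulation as a unit flow in a finite part of a Cayley digraph of $\mathbb Z^m/A\mathbb Z^n$, where one telescoping sum verifies all constraints at once. The directed graph that selects this finite part comes from a single linear dependence, which replaces Camion's theorem on totally unimodular signings.

## 1. INTRODUCTION

Bhardwaj [1, Theorem 1] showed that integer hulls of strictly $\Delta$-modular cographic translated cones have extension complexity $O(\Delta n^2)$. The earlier bound, due to Paat, Walsh, and Xu [9], was $O(n^\Delta)$ for fixed $\Delta$. We give a shorter and more elementary proof of Bhardwaj's theorem, including its explicit bounds and its algorithmic assertion.

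For $A\in\mathbb Z^{m\times n}$ of rank $n$ and $b\in\mathbb Z^m$, put

$$P_I(A,b)=\operatorname{conv}\{x\in\mathbb Z^n: Ax\le b\}.$$

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted. We call $A$ *strictly $\Delta$-modular* if all its $n\times n$ minors lie in $\{0,\pm\Delta\}$. Its row matroid is *cographic* if the minimal dependent sets of rows are the bonds (minimal nonempty cuts) of a multigraph with edge set $\{1,\dots,m\}$.

**Theorem 1.** *Suppose that $A\in\mathbb Z^{m\times n}$ is strictly $\Delta$-modular of rank $n\ge1$, that its row matroid is cographic, and that $b\in\mathbb Z^m\cap\operatorname{col}(A)$. Then*

$$\operatorname{xc}(P_I(A,b))\le\Delta m(m-n+1)\tag{1}$$

*and*

$$\operatorname{xc}(P_I(A,b))\le6\Delta n^2.\tag{2}$$

*Formulations meeting these bounds can be computed in time polynomial in $\Delta$ and the binary encoding length of $(A,b)$.*

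This is [1, Theorem 1], with the constant in (2) lowered from $36$ to $6$.

The slack vectors $b-Ax$ of the feasible integer points are the nonnegative members of the coset $b+A\mathbb Z^n$, and we work with that coset directly. The central statement concerns cosets of circulations. Let $G=(V,E)$ be a directed multigraph with $V\ne\emptyset$ and incidence matrix $D$, and let $Z=\mathbb Z^E\cap\ker D$ be its group of integer circulations.

**Theorem 2.** *Let $L$ be a subgroup of finite index $q$ in $Z$, let $b\in Z$, and put $S=(b+L)\cap\mathbb Z^E_{\ge0}$. There are a directed multigraph $K$ with at most $q|V||E|$ arcs, a unit-flow polyhedron $F$ of $K$, and a linear map $\pi$ such that*

$$\pi(F\cap\mathbb Z^{E(K)})=S,\qquad \pi(F)=\operatorname{conv}S.\tag{3}$$

This is a form of [1, Theorem 2] without labels. If the arcs are labeled in a finite abelian group $\Gamma$, the integer circulations of total label zero form a subgroup $L$ of index at most $|\Gamma|$. Those of any given total label form a coset of $L$ or the empty set.

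The proof in [1] splits membership in the coset into two conditions, flow conservation and a congruence in a finite group. It glues together $|V|$ group expansions of $G$ and then checks each condition by its own argument. We keep the two conditions together by taking elements of the possibly infinite group $\mathbb Z^E/L$ as vertices. Integer unit flows then project into $S$ for *every* finite set of Cayley arcs, so no gluing or conservation argument is needed.

The second simplification is in the passage from $A$ to $G$. Both [1] and [9] compare two totally unimodular representations of the dual matroid by means of Camion's theorem [2]. We use only the fact that $|V|$ vectors in a space of dimension $|V|-1$ are dependent. Table 1 compares the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Finding $G$ | Totally unimodular normal forms, fundamental circuits, Camion's theorem | Cramer's rule and one linear dependence |
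| Describing the slacks | A finite group, arc labels, and a bijection lemma | The coset $b+A\mathbb Z^n$ and an index bound |
| Defining $K$ | Gluing $\lvert V\rvert$ group expansions | One condition on Cayley arcs |
| Projecting a flow | Conservation in each copy, then a group-valued potential | One telescoping sum |
| Lifting a point | Cycle decomposition | The same |
| Counting rows | Two lemmas on the row matroid | The same degree count, read from $DA=0$ |
| Computing $K$ from $G$ | Smith normal form | Breadth-first search with Gaussian elimination |

TABLE 1. The steps in the two proofs of Theorem 1.

The network itself is not new. In the setting of Theorem 1 it is the network of [1] with its vertices renamed. The idea of traversing the cycles in turn, remembering only the start of the current one, is Bhardwaj's. Our telescoping sum is the second half of [1, Lemma 5], carried out in a group large enough to make the first half unnecessary. The use of circulations in slack space comes from Conforti, Fiorini, Huynh, and Weltge [3] for parity constraints, and from [9] in general.

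The reading of integer solutions as walks in a finite group goes back to Gomory [6], and Wolsey [12] allowed the group to be infinite. Köppe, Louveaux, Weismantel, and Wolsey [7] give the corresponding flow formulation for corner polyhedra. Eisenbrand and Weismantel [4] shrink a similar state graph by ordering the steps so that their partial sums stay in a small set. The cycle decomposition plays the part here that the Steinitz lemma plays there.

Our construction of $G$ is related to Seymour's recognition of graphic matroids from their vertex stars [11]. Geelen, Gerards, and Whittle [5, proof of Theorem 1.4] also build a matrix by choosing one vector supported on each star.

### 1.1. Notation and organization

Graphs may have loops and parallel edges. Unit vectors are written $\mathbf e_i$. An arc from $u$ to $v$ has incidence column $\mathbf e_v-\mathbf e_u$. If a finite directed multigraph has incidence matrix $B$, its *unit-flow polyhedron* from $s$ to $t$ is

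$$\{z\ge0: Bz=\mathbf e_t-\mathbf e_s\},$$

where $s=t$ is permitted. This polyhedron is the convex hull of its integer points [10, Chapter 19]. We also use that a nonnegative integer circulation is a sum of incidence vectors of directed cycles, with loops counted as cycles.

From matroid theory we need two textbook facts [8]. The bond matroid of a connected graph $(V,E)$ has rank $|E|-|V|+1$, and deleting elements from a cographic matroid leaves it cographic. The running-time assertion also uses a graph realization algorithm, stated in Section 3.4.

Theorem 2 is proved in Section 2 and Theorem 1 in Section 3. Section 4 notes what the argument gives for other right-hand sides.

## 2. THE CAYLEY NETWORK

### 2.1. Construction

Write $[y]=y+L$ for $y\in\mathbb Z^E$. Since $L\subseteq\ker D$, the rule $D[y]=Dy$ defines a homomorphism on $\mathbb Z^E/L$. Its kernel is $Z/L$, so it takes each value at most $q$ times.

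For $h\in\mathbb Z^E/L$ and $i\in E$, the *Cayley arc* $(h,i)$ goes from $h$ to $h+[\mathbf e_i]$. Let $K$ consist of the Cayley arcs satisfying

$$Dh=\mathbf e_{\operatorname{tail}(i)}-\mathbf e_r\quad\text{for some }r\in V,\tag{4}$$

together with their ends and the vertices $[0]$ and $[b]$. Each pair $(i,r)$ admits at most $q$ choices of $h$, so $K$ has at most $q|V||E|$ arcs.

Let $B$ be the incidence matrix of $K$, let $F$ be its unit-flow polyhedron from $[0]$ to $[b]$, and put $(\pi z)_i=\sum_h z_{(h,i)}$.

### 2.2. Exactness

*Proof of Theorem 2.* Let $z\in F$ be integral. In the group $\mathbb Z^E/L$,

$$[\pi z]=\sum_{\alpha\in E(K)}z_\alpha\bigl(\operatorname{head}(\alpha)-\operatorname{tail}(\alpha)\bigr)=\sum_{h\in V(K)}(Bz)_h\,h=[b].\tag{5}$$

Since $\pi z\ge0$, this gives $\pi z\in S$.

Conversely, every $y\in S$ is a nonnegative integer circulation, and so is a sum of directed cycles. List their arcs one cycle after another, each cycle in its order of traversal. Consider an entry $i$ of the list, and let $w\in\mathbb Z^E$ count the entries before it. These entries form some complete cycles and a path, possibly empty, from the first vertex $r$ of the current cycle to the tail of $i$. Hence $Dw=\mathbf e_{\operatorname{tail}(i)}-\mathbf e_r$, and $([w],i)$ is an arc of $K$.

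Taken in order, the arcs $([w],i)$ form a walk from $[0]$ to $[y]=[b]$. Its arc-count vector is an integer point of $F$ that projects to $y$. This proves the first equation in (3). The second follows by taking convex hulls. $\square$

## 3. COGRAPHIC INTEGER HULLS

In this section $A$ and $b$ satisfy the hypotheses of Theorem 1.

### 3.1. From vertex stars to a directed graph

The next statement appears in [9, Section 5] and [1, Lemma 31], with a different proof.

**Lemma 3.** *There is a connected directed multigraph with arc set $\{1,\dots,m\}$ and $m-n+1$ vertices whose incidence matrix $D$ satisfies $\ker D=\operatorname{col}(A)$.*

*Proof.* Let $G=(V,E)$ be a multigraph whose bonds are the minimal dependent sets of rows. Identifying one vertex from each component does not change the bonds, so we may take $G$ connected. Then $|V|=m-n+1$.

Every bond $C$ is the support of a row vector $\sigma\in\{0,\pm1\}^m$ with $\sigma A=0$. To see this, choose $j\in C$, extend $C\setminus\{j\}$ to a row basis, and expand row $j$ in that basis. By Cramer's rule each coefficient is a quotient of two $n\times n$ minors, and hence is $0$ or $\pm1$. As $C$ is minimally dependent, the nonzero coefficients are exactly those on $C\setminus\{j\}$.

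The *star* $\delta(v)$ of nonloop edges at a vertex $v$ is a disjoint union of bonds, one for each component of $G-v$. Adding their vectors gives $\sigma_v\in\{0,\pm1\}^m$ with support $\delta(v)$ and $\sigma_vA=0$. These $|V|$ vectors lie in the left kernel of $A$, which has dimension $m-n=|V|-1$. Therefore

$$\sum_{v\in V}\lambda_v\sigma_v=0\quad\text{for some nonzero }\lambda\in\mathbb R^V.\tag{6}$$

The coordinate of (6) at a nonloop edge $uv$ gives $|\lambda_u|=|\lambda_v|$. Since $G$ is connected, we may scale $\lambda$ so that all its entries are $\pm1$.

Let $D$ have rows $\lambda_v\sigma_v$. The column of a loop is zero. Any other column has entries $\pm1$ at the two ends of its edge and zeros elsewhere, and it sums to zero by (6). Thus $D$ is the incidence matrix of an orientation of $G$. By connectivity it has rank $|V|-1$, so $\dim\ker D=n$. Since $DA=0$, we conclude that $\ker D=\operatorname{col}(A)$. $\square$

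### 3.2. The slack lattice

*Proof of (1).* For the graph of Lemma 3, the group $Z=\mathbb Z^m\cap\operatorname{col}(A)$ contains both $b$ and $L=A\mathbb Z^n$. Let $I$ index a row basis of $A$. Each $y\in Z$ satisfies $y=AA_I^{-1}y_I$, so $y\in L$ if and only if $y_I\in A_I\mathbb Z^n$. Thus $Z/L$ embeds in $\mathbb Z^n/A_I\mathbb Z^n$, and $q\le|\det A_I|=\Delta$.

The injective affine map $x\mapsto b-Ax$ takes $\{x\in\mathbb Z^n:Ax\le b\}$ onto $S$. By Theorem 2,

$$P_I(A,b)=\{x\in\mathbb R^n: Ax+\pi z=b\text{ for some }z\in F\}.\tag{7}$$

This system has one inequality for each arc of $K$, and hence at most $\Delta m(m-n+1)$ inequalities. $\square$

### 3.3. Removing parallel rows

*Proof of (2).* Keep one row from each class of nonzero rows that agree up to sign. The resulting subsystem $A'x\le b'$, with $m'$ rows, again satisfies the hypotheses of Theorem 1.

Because $b\in\operatorname{col}(A)$, each omitted inequality is $0\le0$, a copy of a kept inequality, or the reverse of a kept inequality. Those of the last kind force a kept inequality to be tight. Hence $P_I(A,b)$ is a face of $P_I(A',b')$, possibly empty or improper, and is obtained from it by adding these equations.

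Apply Lemma 3 to $A'$. If the graph has one vertex, then $m'=n$. Otherwise every star is nonempty, and row $v$ of $DA'=0$ says that a signed sum of the rows indexed by $\delta(v)$ vanishes. By the choice of $A'$, such a sum has at least three terms. Summing over the vertices gives $2m'\ge3(m'-n+1)$, that is, $m'\le3n-3$. In both cases $m'(m'-n+1)\le6n^2$, and (1) applied to $(A',b')$ gives (2). $\square$

### 3.4. Construction time

We use the following result of Seymour [11]: given an independence oracle for a graphic matroid, a graph with that cycle matroid can be found in polynomial time.

*Completion of the proof of Theorem 1.* Apply this result to the dual of the row matroid, in which a set is independent exactly when the rows outside it have rank $n$. This yields the undirected graph in the proof of Lemma 3. The rest of that proof computes $D$ by finding components and solving linear systems.

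Identity (5) holds for any finite set of Cayley arcs, and the lifting argument uses only walks from $[0]$. It therefore suffices to build the part of $K$ reachable from $[0]$, adding $[b]$ as an isolated vertex if it is not reached.

We do this by breadth-first search. Represent each vertex by the vector $w\in\mathbb Z^m_{\ge0}$ that counts the steps along its search path, so that $\|w\|_1\le|E(K)|$. Condition (4) is tested by computing $Dw$. Two vectors $w,w'$ represent the same vertex exactly when $Ax=w-w'$ has an integer solution. Gaussian elimination decides this, since the system has at most one real solution.

As $|E(K)|\le\Delta m^2$, we obtain (7) in time polynomial in $\Delta$ and the encoding length. The subsystem and the equations of Section 3.3 are found by comparing rows. $\square$

## 4. CONCLUDING REMARKS

Since (5) does not depend on the choice of arcs, a different ordering of the steps needs only a new count of partial sums. Prescribed balances give an example.

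**Remark 4** (Arbitrary integer right-hand sides). In Theorem 2, allow any $b\in\mathbb Z^E$. Put $k=\frac12\|Db\|_1$ and write $Db=\sum_{j=1}^k(\mathbf e_{t_j}-\mathbf e_{s_j})$. By flow decomposition, each $y\in S$ is a sum of directed cycles and $k$ directed paths. The $j$th path starts at $s_j$, and the paths end at $t_1,\dots,t_k$ in some order.

As in [1, Section 3], list the paths in order and then the cycles. If $w$ counts the entries before an entry $i$, then $Dw-\mathbf e_{\operatorname{tail}(i)}$ is one of the vectors

$$\sum_{j\in J}\mathbf e_{t_j}-\sum_{j=1}^{|J|+1}\mathbf e_{s_j}\quad(J\subsetneq\{1,\dots,k\}),\qquad\quad Db-\mathbf e_r\quad(r\in V).$$

The first form occurs on a path, with $J$ indexing the ends of the completed paths. The second occurs on a cycle. Replace (4) by the requirement that $Dh-\mathbf e_{\operatorname{tail}(i)}$ be one of these vectors. The proof in Section 2 then gives (3) with at most

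$$q\,(|V|+2^k-1)\,|E|$$

arcs. This recovers the bound of [1, Theorem 11], with $2^k-1$ in place of $k2^{k-1}$.

We have not treated the bounds of [1] in terms of the number of terminals or sources, which rest on other decompositions and are not needed for Theorem 1. Nor does the argument settle the question raised there of whether the quadratic dependence on $n$ is necessary for fixed $\Delta\ge2$.

## REFERENCES

[1] Avinash Bhardwaj. Small extended formulations for group-constrained flows and cographic integer hulls. Preprint, 4 October 2026.

[2] Paul Camion. Caractérisation des matrices unimodulaires. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 5:181–190, 1963.

[3] Michele Conforti, Samuel Fiorini, Tony Huynh, and Stefan Weltge. Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. *Mathematical Programming*, 192:547–566, 2022.

[4] Friedrich Eisenbrand and Robert Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1):5:1–5:14, 2020.

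[5] Jim Geelen, Bert Gerards, and Geoff Whittle. Quasi-graphic matroids. *Journal of Graph Theory*, 87(2):253–264, 2018. arXiv:1512.03005.

[6] Ralph E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2(4):451–558, 1969.

[7] Matthias Köppe, Quentin Louveaux, Robert Weismantel, and Laurence A. Wolsey. Extended formulations for Gomory corner polyhedra. *Discrete Optimization*, 1(2):141–165, 2004.

[8] James Oxley. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.

[9] Joseph Paat, Zach Walsh, and Luze Xu. Extended formulations for the integer hull of strictly $\Delta$-modular cographic polyhedral cones. *Operations Research Letters*, 60:107235, 2025.

[10] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[11] Paul D. Seymour. Recognizing graphic matroids. *Combinatorica*, 1:75–78, 1981.

[12] Laurence A. Wolsey. Extensions of the group theoretic approach in integer programming. *Management Science*, 18(1):74–83, 1971.
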